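# Decomposing Gamma Tilted Stable Distributions at Fractional Exponents

Claude

*Autonomous unpublished manuscript*

A gamma tilted stable (GTS) variable with positive integer exponent $\nu$ is an exponential tilted stable (ETS) variable plus an independent remainder. We determine what survives of this decomposition for real $\nu$. If $d$ independent ETS increments of index $\alpha\in(0,1)$ are tilted by the $\nu$th power of their sum, an independent remainder exists exactly when $\nu$ is a nonnegative integer or $\nu>d-1$. The same criterion holds for any independent nondegenerate generalized gamma convolutions whose sum has a finite $\nu$th moment. We also determine when the tilted increments can be obtained by running the ETS subordinators up to random times independent of them. For non-integer $\nu>d-1$, this is possible exactly when $d=1$ or $\alpha\ge 1/2$.

CCS Concepts: • **Mathematics of computing** → *Distribution functions*; *Stochastic processes*

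Additional Key Words and Phrases: tempered stable distribution, size bias, Gindikin set, complete monotonicity, generalized gamma convolution

## 1 INTRODUCTION

Positive stable distributions have infinite mean, and applications usually work with tilted versions of them. Multiplying the stable density by $e^{-\lambda x}$ gives the **exponential tilted stable (ETS)** family [Hougaard 1986]. Multiplying it by $x^\nu e^{-\lambda x}$ gives the **gamma tilted stable (GTS)** family of Barndorff-Nielsen and Shephard [2001]. Uniformly fast ETS generators are available [Devroye 2009; Qu et al. 2021], so it is useful to know when a GTS variable can be built from an ETS variable.

For a positive integer $\nu$, differentiating the Laplace transform $\nu$ times shows that a GTS variable is an ETS variable plus an independent finite mixture of gamma variables. This identity underlies the decomposition scheme of Favaro et al. [2015]. Its derivation says nothing about fractional $\nu$, and the timings in Qu et al. [2021, Table 4] show a striking difference between the two cases. At $\alpha=0.6$ and $\lambda=1000$, the scheme takes about 8, 1540 and 12 seconds for $\nu=1$, $1.5$ and $2$. This prompts our question: *does the decomposition itself exist at fractional exponents?* Since Qu et al. propose GTS-driven processes as a next step, we ask it jointly for the $d$ increments of a path. The answer is that it exists exactly for $\nu$ in

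$$\mathcal W_d:=\{0,1,2,\dots\}\cup(d-1,\infty).$$

Thus a single GTS variable decomposes for every $\nu>0$, whereas a path with non-integer exponent decomposes only on grids with fewer than $\nu+1$ cells. A stronger representation, by random times, has a second threshold at $\alpha=1/2$.

The closest general result is the theorem of Steutel [1973]: a positive variable $X$ with finite mean is infinitely divisible if and only if its size-biased version is $X$ plus an independent nonnegative variable (see Arratia et al. [2019]). Pakes et al. [1996] also study this univariate equation and discuss other orders of biasing. Infinite divisibility does not suffice at fractional orders. We use instead a property of the weight $e^{-t/x}$ that Barndorff-Nielsen and Halgreen [1977] found for gamma laws. We extend it to all nonzero **generalized gamma convolutions (GGCs)** and characterize it among laws with $\mathbb E[1/X]<\infty$.

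The set $\mathcal W_d$ is known from complex Wishart laws [Gindikin 1975; Scott and Sokal 2014]. Sets of the same form govern Hadamard powers [FitzGerald and Horn 1977] and powers of void functionals of finite random sets [Baslingker and Dan 2023]. To our knowledge, its role in additive decompositions of tilted laws is new.

Section 2 fixes notation and gives a criterion for decomposition. Section 3 proves the general results, and Section 4 treats GTS distributions. Section 5 examines cases that can be solved in closed form, and Section 6 concludes.

## 2 PRELIMINARIES

### 2.1 ETS and GTS Vectors

Let $\alpha\in(0,1)$ and $\lambda>0$. The stable subordinator $\sigma$ and the ETS subordinator $S$ are defined by

$$\mathbb E\,e^{-s\sigma(\theta)}=e^{-\theta s^\alpha},\qquad \mathbb E\,e^{-sS(\theta)}=e^{\theta[\lambda^\alpha-(\lambda+s)^\alpha]}.\tag{1}$$

We write $f_\alpha(x;\theta)$ for the density of $\sigma(\theta)$. Given $\tau_1,\dots,\tau_d>0$ and independent copies $S_1,\dots,S_d$ of $S$, the *ETS vector* is $\mathbf S=(S_1(\tau_1),\dots,S_d(\tau_d))$. Put $T(x)=x_1+\dots+x_d$. For $\nu\in\mathbb R$, the *GTS vector* $\mathbf G$ has law

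$$\mathbb P(\mathbf G\in\mathrm dx)=\frac{T(x)^\nu}{\mathbb E\,T(\mathbf S)^\nu}\,\mathbb P(\mathbf S\in\mathrm dx).\tag{2}$$

If $\sum\tau_i=1$, then $T(\mathbf G)$ has the GTS density, proportional to $x^\nu e^{-\lambda x}f_\alpha(x;1)$. The vector $\mathbf G$ then lists the increments of a stable bridge that ends at this GTS value.

### 2.2 Decomposition Framework

A smooth function $F$ on $(0,\infty)^d$ is **completely monotone (CM)** if $(-1)^k\partial_{i_1}\cdots\partial_{i_k}F\ge0$ for all $k\ge0$ and all indices. A nonnegative function on $(0,\infty)$ is *Bernstein* if its derivative is CM. We use three standard facts [Schilling et al. 2012; Scott and Sokal 2014, Section 2].

- A function is CM if and only if it is the Laplace transform of a positive measure on $[0,\infty)^d$. It then extends holomorphically to the tube $\{\operatorname{Re}z_i>0\text{ for all }i\}$.
- Both classes are closed under positive mixtures and pointwise limits, when these are finite. Products of CM functions are CM, and compositions of Bernstein functions are Bernstein. If $F>0$ on $(0,\infty)$ and $-(\log F)'$ is CM, then $F$ is CM.
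- A nonzero GGC has Laplace transform $e^{-\psi}$ with $\psi'(s)=a+\int(s+y)^{-1}U(\mathrm dy)$, where $a\ge0$ and $U$ is a positive measure. The reciprocal of such a function $\psi'$ is Bernstein.

Let $X$ be a random vector in $(0,\infty)^d$. For a weight $w\ge0$ with $0<\mathbb E\,w(X)<\infty$, let $X^w$ have law $w(x)\mathbb P(X\in \mathrm dx)/\mathbb E\,w(X)$. We say that $X^w$ *decomposes* if $X^w\overset{\mathcal D}=X+Y$ for some $\mathbb R^d$-valued $Y$ independent of $X$. For $s\in(0,\infty)^d$, define the tilted law $\mathbb P_s$ by

$$\mathbb E_s[h(X)]=\frac{\mathbb E[h(X)e^{-s\cdot X}]}{\mathbb E[e^{-s\cdot X}]}.$$

**Lemma 2.1.** *$X^w$ decomposes if and only if $R(s)=\mathbb E_s[w(X)]$ is CM. In that case $Y\in[0,\infty)^d$ almost surely and $\mathbb E\,e^{-s\cdot Y}=R(s)/\mathbb E\,w(X)$.*

Proof. We have $\mathbb E\,e^{-s\cdot X^w}=\mathbb E[e^{-s\cdot X}]\,R(s)/\mathbb E\,w(X)$, and $R(s)\to\mathbb E\,w(X)$ as $s\to0$. It therefore suffices to show that any remainder is nonnegative. Let $\ell_i$ be the essential infimum of $X_i$, so that $X_i^w\ge\ell_i$ almost surely. If $\mathbb P(Y_i<-\varepsilon)>0$ for some $\varepsilon>0$, independence gives $\mathbb P(X_i+Y_i<\ell_i)>0$, a contradiction. □

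## 3 DECOMPOSITION FOR SPLITTING DISTRIBUTIONS

Call a random variable $X>0$ *splitting* if $s\mapsto\mathbb E_s[e^{-t/X}]$ is CM for every $t>0$. Equivalently, every tilt of $X$ by $e^{-t/x}$ decomposes. We first reduce this property to a simpler family of weights.

**Lemma 3.1.** *$X$ is splitting if and only if $q_c(s)=\mathbb E_s[X/(X+c)]$ is CM for every $c>0$.*

Proof. Necessity follows from $x/(x+c)=\int_0^\infty e^{-u}e^{-cu/x}\mathrm du$.

For sufficiency, let $\mu$ be the law of $X$, and let a hat denote the Laplace transform. Let $\mathcal C$ consist of the measures $\eta=\mu*\rho$, with $\rho$ a finite positive measure on $[0,\infty)$. These are the finite measures on $[0,\infty)$ for which $\hat\eta/\hat\mu$ is CM. Given $\eta=\mu*\rho$, put $\eta_c(\mathrm dx)=\frac{x}{x+c}\eta(\mathrm dx)$. The identity

$$\frac{x+y}{x+y+c}=\frac{y}{y+c}+\frac{c}{y+c}\cdot\frac{x}{x+y+c}$$

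gives

$$\frac{\hat\eta_c(s)}{\hat\mu(s)}=\int e^{-sy}\,\frac{y+c\,q_{y+c}(s)}{y+c}\,\rho(\mathrm dy),$$

which is CM. Hence $\eta_c\in\mathcal C$. Starting from $\mu$ and applying this $n$ times with $c=t/n$, we find that $\mathbb E_s[(1+t/(nX))^{-n}]$ is CM. Now let $n\to\infty$. □

**Theorem 3.1.** *Let $X>0$ have Laplace transform $e^{-\psi}$.*

*(a) If $1/\psi'$ is Bernstein, then $X$ is splitting. In particular, every nonzero GGC is splitting.*

*(b) If $\mathbb E[1/X]<\infty$, then $X$ is splitting if and only if $m(s)=\mathbb E_s[1/X]$ is Bernstein.*

Proof. Since $X>0$, the function $\psi$ is an increasing bijection of $(0,\infty)$. Define

$$\Phi_u(s)=\psi^{-1}(\psi(s)+u)-s,\qquad u\ge0.$$

Let $\xi$ be an independent standard exponential variable. For $r>0$,

$$\mathbb P_s(\xi/X>r)=e^{-[\psi(s+r)-\psi(s)]}=\mathbb P(\Phi_\xi(s)>r).$$

Thus, for any $X>0$,

$$\xi/X\overset{\mathcal D}=\Phi_\xi(s)\ \text{ under }\mathbb P_s,\qquad q_c(s)=\mathbb E_s[e^{-c\xi/X}]=\int_0^\infty e^{-u-c\Phi_u(s)}\mathrm du.\tag{3}$$

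(a) Put $b=1/\psi'$. Differentiation in $u$ shows that

$$\Phi_u(s)=\int_0^u b\big(s+\Phi_r(s)\big)\,\mathrm dr.\tag{4}$$

Set $\Phi^{(0)}=0$ and $\Phi^{(n+1)}_u(s)=\int_0^u b(s+\Phi^{(n)}_r(s))\,\mathrm dr$. By induction, each iterate is Bernstein in $s$. Since $b$ is nondecreasing, the iterates increase and stay below $\Phi$. Their limit $\tilde\Phi$ solves (4), so $\partial_u\psi(s+\tilde\Phi_u(s))=1$, and therefore $\tilde\Phi=\Phi$. Hence $\Phi_u$ is Bernstein. By (3), $q_c$ is CM, and Lemma 3.1 applies.

(b) If $X$ is splitting, then $m$ is the limit as $t\downarrow0$ of the Bernstein functions $(1-\mathbb E_s[e^{-t/X}])/t$.

Conversely, suppose that $m$ is Bernstein, and let $\tilde X$ be the tilt of $X$ by $1/x$. Its Laplace exponent has derivative $\mathbb E_s[\tilde X]=1/m(s)$, so $\tilde X$ is splitting by (a). Fix $c>0$. By Lemma 3.1,

$$q(s):=\mathbb E_s\Big[\frac{\tilde X}{\tilde X+c}\Big]=\frac1{m(s)}\,\mathbb E_s\Big[\frac1{X+c}\Big]$$

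is CM, and hence so is $p:=cq-q'$. Differentiating under the expectation gives

$$q'=-\mathbb E_s\Big[\frac{\tilde X^2}{\tilde X+c}\Big]+\frac qm=-\frac1m+cq+\frac qm,$$

that is, $1=q+mp$. Since $q$ is bounded, we also have $q(s)=\int_0^\infty e^{-cr}p(s+r)\,\mathrm dr$. Therefore

$$\begin{aligned}
q_c(s)=1-c\,m(s)q(s)&=c\int_0^\infty e^{-cr}\big[1-m(s)p(s+r)\big]\mathrm dr\\
&=c\int_0^\infty e^{-cr}\big[q(s+r)+\{m(s+r)-m(s)\}\,p(s+r)\big]\mathrm dr.
\end{aligned}$$

The difference $m(s+r)-m(s)=\int_0^r m'(s+u)\,\mathrm du$ is CM in $s$. So $q_c$ is CM, and $X$ is splitting. □

*Remark 3.1.* The flow (4) and its Bernstein property are classical in the theory of continuous-state branching processes. Labbé [2013] uses such flows to obtain quasi-stationary laws. The steps needed here are the link (3) with tilting and the iteration in Lemma 3.1.

We next express power weights through the weights $e^{-t/x}$. Write $(\nu)_k=\nu(\nu-1)\cdots(\nu-k+1)$. The Gaussian integral below is in the spirit of the determinantal method of Scott and Sokal [2014].

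**Lemma 3.2.** *For $\nu\in\mathcal W_d$, there is a positive measure $\mu_\nu$ on $[0,\infty)^d$ such that*

$$T(x)^\nu=\int e^{-\sum_i t_i/x_i}\,\mu_\nu(\mathrm dt),\qquad x\in(0,\infty)^d.\tag{5}$$

*If $\nu>d-1$, then $\mu_\nu$ has no mass at the origin. For a set $I$ of $k\ge1$ indices, its density on the face $\{t:t_i>0\text{ exactly for }i\in I\}$ is then*

$$\frac{\Gamma(\nu+1)}{\Gamma(\nu-k+1)^2}\;\mathbb E\Big|\sum_{i\in I}\sqrt{t_i}\,D_i\Big|^{2(\nu-k)},\tag{6}$$

*where the $D_i$ are independent and uniform on the complex unit disc.*

Proof. For integer $\nu\ge0$, expand the power and use $x^n=\int_0^\infty t^{n-1}e^{-t/x}\mathrm dt/\Gamma(n)$ for $n\ge1$.

Now let $\nu>d-1$, so that $\gamma:=\nu-k>-1$ for every $k\le d$. Inclusion–exclusion gives

$$T(x)^\nu=\sum_{I\ne\emptyset}\Delta_I(x),\qquad \Delta_I(x)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Big(\sum_{j\in J}x_j\Big)^\nu.$$

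Apply the fundamental theorem of calculus in each variable to $(\varepsilon+\sum_{i\in I}y_i)^\nu$, and let $\varepsilon\downarrow0$. This yields

$$\Delta_I(x)=(\nu)_k\int_{\prod_{i\in I}[0,x_i]}\Big(\sum_{i\in I}y_i\Big)^{\gamma}\mathrm dy=(\nu)_k\Big(\prod_{i\in I}x_i\Big)\,\mathbb E\Big(\sum_{i\in I}x_iU_i\Big)^\gamma,\tag{7}$$

where the $U_i=|D_i|^2$ are independent and uniform on $(0,1)$.

Let $\xi_i$ be further independent standard exponential variables. Given the $U_i$, the sum $\sum_{i\in I}\sqrt{x_i\xi_i}\,D_i$ is a circular complex Gaussian. Its squared modulus is exponential with mean $\sum_{i\in I}x_iU_i$. Hence

$$\Gamma(1+\gamma)\,\mathbb E\Big(\sum_{i\in I}x_iU_i\Big)^\gamma=\int_{(0,\infty)^I}\mathbb E\Big|\sum_{i\in I}\sqrt{t_i}\,D_i\Big|^{2\gamma}\prod_{i\in I}\frac{e^{-t_i/x_i}}{x_i}\,\mathrm dt.$$

Substitution in (7), with $(\nu)_k=\Gamma(\nu+1)/\Gamma(1+\gamma)$, proves (5) and (6). □

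**Theorem 3.2.** *Let $X=(X_1,\dots,X_d)$ have independent, nondegenerate, splitting coordinates, and let $\nu\in\mathbb R$ satisfy $\mathbb E\,T(X)^\nu<\infty$. The tilt of $X$ by $T^\nu$ decomposes if and only if $\nu\in\mathcal W_d$.*

Proof. Put $R(s)=\mathbb E_s[T(X)^\nu]$. The coordinates remain independent under $\mathbb P_s$. For $\nu\in\mathcal W_d$, Lemma 3.2 and Tonelli's theorem give

$$R(s)=\int\prod_{i=1}^d\mathbb E_{s_i}\big[e^{-t_i/X_i}\big]\,\mu_\nu(\mathrm dt).\tag{8}$$

This is CM, so Lemma 2.1 gives the decomposition.

Suppose that $\nu\notin\mathcal W_d$. Take $k=1$ if $\nu<0$, and $k=\lfloor\nu\rfloor+2$ otherwise. Then $k\le d$ and $(\nu)_k<0$. The operator $-\partial_i$ multiplies the density of $\mathbb P_s$ by $x_i-\mathbb E_sX_i$, so

$$(-1)^k\partial_1\cdots\partial_kR(s)=\mathbb E_s\Big[T(X)^\nu\prod_{i\le k}(X_i-\mathbb E_sX_i)\Big].$$

Let $X'$ be an independent copy of $X$ under $\mathbb P_s$. In each of the first $k$ coordinates, use

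$$\operatorname{Cov}(X_i,h(X_i))=\tfrac12\,\mathbb E_s\big[(X_i-X_i')(h(X_i)-h(X_i'))\big].$$

All resulting terms are integrable, because $x_ie^{-s_ix_i}$ is bounded and $\mathbb E\,T(X)^\nu<\infty$. Writing the $k$-fold difference as an integral of the mixed derivative, we obtain

$$(-1)^k\partial_1\cdots\partial_kR(s)=\frac{(\nu)_k}{2^k}\,\mathbb E_s\Big[V^{\nu-k}\prod_{i\le k}(X_i-X_i')^2\Big].\tag{9}$$

Here $V=\sum_{i\le k}\{U_iX_i+(1-U_i)X_i'\}+\sum_{i>k}X_i>0$, with independent uniform $U_i$. By nondegeneracy, (9) is strictly negative. Thus $R$ is not CM. □

## 4 DECOMPOSITION FOR GTS DISTRIBUTION

**Theorem 4.1.** *Let $\alpha\in(0,1)$, $\lambda>0$, $\tau_1,\dots,\tau_d>0$ and $\nu\in\mathbb R$. There is a vector $\mathbf Y$ independent of $\mathbf S$ with $\mathbf G\overset{\mathcal D}=\mathbf S+\mathbf Y$ if and only if $\nu\in\mathcal W_d$. The remainder is then nonnegative and unique in law.*

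Proof. For $S_i(\tau_i)$ we have $1/\psi'(s)=(\lambda+s)^{1-\alpha}/(\alpha\tau_i)$, which is Bernstein. Apply Theorems 3.1(a) and 3.2 and Lemma 2.1. □

*Remark 4.1.* A decomposition of the whole path would give one on every finite grid. Since $\bigcap_d\mathcal W_d=\{0,1,2,\dots\}$, this forces $\nu$ to be an integer. At fractional exponents, the remainders of Theorem 4.1 therefore cannot come from a decomposition of the entire tilted process.

*Remark 4.2.* For $\alpha\le1/2$, the stable density is hyperbolically completely monotone [Bosch and Simon 2016]. This property survives multiplication by $x^\nu e^{-\lambda x}$ and implies the GGC property [Bondesson 1992, Ch. 5]. Theorem 3.2 with $d=1$ then shows that the GTS law with exponent $\nu$ is a convolution factor of the one with exponent $\nu'$, for all real $\nu<\nu'$. So for fixed $\alpha\le1/2$ and $\lambda>0$, the GTS laws are the marginals of a process with independent nonnegative increments in $\nu$.

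A stronger requirement is that the remainder come from running the same subordinators for longer. Given the random times, each coordinate of $\mathbf G$ is then a single ETS variable.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the following are equivalent.*

*(i) There is a random vector $\Theta\in[0,\infty)^d$, independent of $S_1,\dots,S_d$, such that*

$$\mathbf G\overset{\mathcal D}=\big(S_1(\Theta_1),\dots,S_d(\Theta_d)\big).$$

*(ii) Either $\nu$ is a nonnegative integer, or $\nu>d-1$ and at least one of $d=1$ and $\alpha\ge1/2$ holds.*

*In that case $\Theta_i\ge\tau_i$ almost surely for every $i$.*

Proof. For $z\in(0,\infty)^d$, let $\mathbb E^z$ denote expectation when $X_1,\dots,X_d$ are independent with densities $e^{\tau_iz_i-z_i^{1/\alpha}x}f_\alpha(x;\tau_i)$. Put

$$H(z)=\mathbb E^z[T(X)^\nu],\qquad\beta=\frac{1-\alpha}{\alpha}.$$

Comparing Laplace transforms with $z_i=(\lambda+s_i)^\alpha$, we see that the identity in (i) is equivalent to

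$$\mathbb E\exp\Big(-\sum_i(\Theta_i-\tau_i)(z_i-\lambda^\alpha)\Big)=\frac{H(z)}{H(\lambda^\alpha,\dots,\lambda^\alpha)},\qquad z\in(\lambda^\alpha,\infty)^d.\tag{10}$$

To deduce (i) from (ii), it therefore suffices to show that $H$ is CM. There are three cases.

*Integer $\nu\ge0$.* The $n$th cumulant of $X_i$ is a positive multiple of $z_i^{1-n/\alpha}$, which is CM. The function $H$ is a polynomial in these cumulants with nonnegative coefficients, so it is CM.

*The case $\alpha\ge1/2$ and $\nu>d-1$.* Here $\beta\le1$, so for $a>0$ the function

$$z\mapsto(z+a)^{1/\alpha}-z^{1/\alpha}=\frac1\alpha\int_0^a(z+y)^\beta\,\mathrm dy$$

is Bernstein. Fix $\tau>0$. Let $\mathcal C'$ consist of the measures $\eta$ with density $\int f_\alpha(x;\theta)\rho(\mathrm d\theta)$, where $\rho$ is a finite positive measure on $[\tau,\infty)$. These are the finite measures on $[0,\infty)$ for which $e^{\tau z}\hat\eta(z^{1/\alpha})$ is CM in $z$. With $\eta_c(\mathrm dx)=\frac x{x+c}\eta(\mathrm dx)$, formula (3) applied to $\sigma(\theta)$ gives

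$$e^{\tau z}\hat\eta_c(z^{1/\alpha})=\int e^{-(\theta-\tau)z}\int_0^\infty e^{-u-c[(z+u/\theta)^{1/\alpha}-z^{1/\alpha}]}\,\mathrm du\,\rho(\mathrm d\theta).$$

This is CM, so $\eta_c\in\mathcal C'$. Iterating as in Lemma 3.1 shows that $\mathbb E^z[e^{-t/X_i}]$ is CM in $z_i$. By (5), $H$ is CM.

*The case $d=1$ and $\nu>0$.* We use a standard gamma-ratio computation, related to the beta factorizations of polynomially tilted stable laws in James [2010]. For $r>-\alpha$, put

$$\Lambda(r)=\log\mathbb E[\sigma(1)^{-r}]=\log\Gamma(1+r/\alpha)-\log\Gamma(1+r).$$

The integral formula for the trigamma function gives

$$\Lambda''(r)=\int_0^\infty e^{-rt}\,t\Big(\frac1{e^{\alpha t}-1}-\frac1{e^t-1}\Big)\mathrm dt,$$

which is CM. Let $M(r)=e^{\Lambda(r-\nu)-\Lambda(r)}$. Then $-(\log M)'(r)=\int_0^\nu\Lambda''(r-u)\,\mathrm du$ is CM on $(\nu,\infty)$, and hence so is $M$. Thus there is a positive measure $\kappa$ on $[1,\infty)$ with

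$$\mathbb E[\sigma(1)^{\nu-r}]=\int\mathbb E\big[(y\sigma(1))^{-r}\big]\,\kappa(\mathrm dy),\qquad r>\nu.$$

By uniqueness of Mellin transforms, $x^\nu f_\alpha(x;1)\,\mathrm dx$ is the $\kappa$-mixture of the laws of $y\sigma(1)$. Scaling gives

$$H(z)=\tau_1^{\nu/\alpha}\int e^{-\tau_1(y^\alpha-1)z}\,\kappa(\mathrm dy),$$

which is CM.

*Necessity.* Assume (10). If $\nu\ge0$, then $H$ is nonincreasing in each $z_i$, since $X_i$ decreases stochastically with $z_i$. If $\nu<0$, then (3) gives

$$H(z)\le\mathbb E^z[X_i^\nu]=\frac{1}{\Gamma(1-\nu)}\,\mathbb E\Big[\big\{(z_i+\xi/\tau_i)^{1/\alpha}-z_i^{1/\alpha}\big\}^{-\nu}\Big].$$

In both cases, $H$ grows at most polynomially as $z_i\to\infty$ with the other variables fixed. If $\mathbb P(\Theta_i<\tau_i)>0$, the left side of (10) would grow exponentially. Hence $\Theta_i\ge\tau_i$ for every $i$, and $H$ is CM on $(\lambda^\alpha,\infty)^d$. The increments $S_i(\Theta_i)-S_i(\tau_i)$ form a remainder independent of $\mathbf S$, so $\nu\in\mathcal W_d$ by Theorem 4.1.

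It remains to show that $\nu$ is an integer when $d\ge2$ and $\alpha<1/2$. Under $\mathbb E^{Nz}$, the variable $N^\beta X_i$ is distributed as the average of $N$ independent copies of $X_i$ under $\mathbb E^z$. These averages converge to $\alpha\tau_iz_i^{-\beta}$ and are bounded in every $L^p$ with $p<\infty$. Therefore

$$N^{\beta\nu}H(Nz)\longrightarrow\alpha^\nu h(z)^\nu,\qquad h(z):=\sum_i\tau_iz_i^{-\beta}.$$

It follows that $h^\nu$ is CM on $(\varepsilon,\infty)^d$ for every $\varepsilon>0$, and hence on $(0,\infty)^d$. Its holomorphic extension $F$ to the tube satisfies

$$h\,\partial_1F=\nu F\,\partial_1h\tag{11}$$

by the identity theorem.

Since $\beta>1$, the tube contains a point with $\tau_1z_1^{-\beta}=(d-1)\mathrm i$ and $\tau_jz_j^{-\beta}=-\mathrm i$ for $j\ge2$. There $h$ has a simple zero as a function of $z_1$, and this zero persists under small changes of $z_2,\dots,z_d$. Since $F(1,z_2,\dots,z_d)\ne0$ on a dense set, we can make such a change so that $z_1\mapsto F(z)$ is not identically zero. Taking residues in $\partial_1F/F=\nu\,\partial_1h/h$, which follows from (11), shows that $F$ has order $\nu$ at that zero. So $\nu$ is an integer. □

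The final result shows that the representation (5) is forced by the problem.

**Proposition 4.1.** *Let $w>0$ be continuous on $(0,\infty)^d$ and bounded by a polynomial. Then $\mathbf S^w$ decomposes for all $\alpha,\lambda,\tau_1,\dots,\tau_d$ if and only if $s\mapsto w(1/s_1,\dots,1/s_d)$ is CM.*

Proof. If this function is CM, then $w$ has a representation of the form (5), and we argue as in (8).

Conversely, $X^{(n)}=(S_i(n/\alpha)/n)_{i\le d}$ is an ETS vector with tilting parameter $n\lambda$ and times $n^{1-\alpha}/\alpha$. By Lemma 2.1, $s\mapsto\mathbb E_{ns}[w(X^{(n)})]$ is CM. Under $\mathbb P_{ns}$, the coordinate $X^{(n)}_i$ is an average of $n$ independent copies of a fixed ETS variable with mean $(\lambda+s_i)^{\alpha-1}$. The law of large numbers and uniform integrability show that

$$s\mapsto w\big((\lambda+s_1)^{\alpha-1},\dots,(\lambda+s_d)^{\alpha-1}\big)$$

is CM. Let $\lambda\downarrow0$ and then $\alpha\downarrow0$. □

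## 5 CLOSED-FORM VERIFICATION AND COMPARISON

For $\alpha=1/2$, we have $f_{1/2}(x;\tau)=\tau(4\pi x^3)^{-1/2}e^{-\tau^2/(4x)}$, and therefore

$$e^{-t/x}f_{1/2}(x;\tau)=\frac\tau\theta\,f_{1/2}(x;\theta),\qquad\theta=\sqrt{\tau^2+4t}.$$

For every $d$ and $\nu\in\mathcal W_d$, the times in Theorem 4.2 are thus $\Theta_i=\sqrt{\tau_i^2+4t_i}$, where $t$ has law proportional to

$$\prod_{i=1}^d\frac{\exp\big(-\sqrt{\lambda(\tau_i^2+4t_i)}\big)}{\sqrt{\tau_i^2+4t_i}}\;\mu_\nu(\mathrm dt).$$

When $d=\tau_1=1$ and $\nu>0$, the density of $\Theta$ is proportional to $(\theta^2-1)^{\nu-1}e^{-\sqrt\lambda\,\theta}$ on $(1,\infty)$. The Laplace transform of $S(\Theta)$ is then proportional to $z^{1/2-\nu}K_{\nu-1/2}(z)$ with $z=\sqrt{\lambda+s}$. This is the generalized inverse Gaussian transform, as it should be. For $\nu=1$, the remainder is gamma with shape $1/2$ and rate $\lambda$, in agreement with the integer decomposition.

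The threshold $d-1$ is directly visible for independent standard exponential coordinates. Let $\nu>d-1$, sum (7) over $I$, and multiply by $e^{-T(x)}$. The result is a convolution identity, in which the remainder has density proportional to

$$(\nu)_k\,T(y)^{\nu-k}e^{-T(y)}$$

on each face of dimension $k\ge1$, with a common constant. The coefficient of the top face vanishes as $\nu\downarrow d-1$ and changes sign there.

Finally, the splitting assumption cannot be replaced by infinite divisibility, even for $d=1$. Let $X=1+N$, with $N$ Poisson of mean $a>0$. Then

$$\mathbb E_s[X^\nu]=\sum_{k\ge0}\frac{a^ke^{-ks}}{k!}\,\delta_k,$$

where $\delta_k$ is the $k$th forward difference of $x^\nu$ at $x=1$. It has the sign of $(\nu)_k$. For every non-integer $\nu$, some coefficient is negative, so by uniqueness of Laplace transforms there is no remainder. Table 1 collects the cases, with $\mathbb N_0=\{0,1,2,\dots\}$.

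Table 1. Exponents for Which Each Representation Exists

| Untilted law | Independent remainder | Random times |
|---|---|---|
| ETS, $d=1$ | $[0,\infty)$ | $[0,\infty)$ |
| ETS, $d\ge2$, $\alpha\ge1/2$ | $\mathcal W_d$ | $\mathcal W_d$ |
| ETS, $d\ge2$, $\alpha<1/2$ | $\mathcal W_d$ | $\mathbb N_0$ |
| $1+{}$Poisson, $d=1$ | $\mathbb N_0$ | – |

## 6 CONCLUSION

The decomposition of a GTS variable into an ETS variable and an independent remainder holds at every positive real exponent. For $d$ increments, it holds precisely on $\mathcal W_d$. The same set governs all independent nondegenerate splitting coordinates, including GGCs, whenever the tilt is integrable. For $d\ge2$ and non-integer $\nu>d-1$, the remainder can be produced by extra running time exactly when $\alpha\ge1/2$. These results establish existence and identify the Laplace transforms of the remainder and of the random times. They do not supply generators with complexity bounds for those variables, which is a natural next problem.

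## REFERENCES

R. Arratia, L. Goldstein, and F. Kochman. 2019. Size bias for one and all. *Probability Surveys* 16, 1–61.

O. E. Barndorff-Nielsen and C. Halgreen. 1977. Infinite divisibility of the hyperbolic and generalized inverse Gaussian distributions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 38, 309–311.

O. E. Barndorff-Nielsen and N. Shephard. 2001. Normal modified stable processes. *Theory of Probability and Mathematical Statistics* 65, 1–19.

J. Baslingker and B. Dan. 2023. Partial divisibility of random sets and powers of completely monotone functions. arXiv:2312.02766.

L. Bondesson. 1992. *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer, New York.

P. Bosch and T. Simon. 2016. A proof of Bondesson's conjecture on stable densities. *Arkiv för Matematik* 54, 31–38.

L. Devroye. 2009. Random variate generation for exponentially and polynomially tilted stable distributions. *ACM Transactions on Modeling and Computer Simulation* 19, 4, 1–20.

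S. Favaro, B. Nipoti, and Y. W. Teh. 2015. Random variate generation for Laguerre-type exponentially tilted $\alpha$-stable distributions. *Electronic Journal of Statistics* 9, 1230–1242.

C. H. FitzGerald and R. A. Horn. 1977. On fractional Hadamard powers of positive definite matrices. *Journal of Mathematical Analysis and Applications* 61, 633–642.

S. G. Gindikin. 1975. Invariant generalized functions in homogeneous domains. *Functional Analysis and Its Applications* 9, 50–52.

P. Hougaard. 1986. Survival models for heterogeneous populations derived from stable distributions. *Biometrika* 73, 387–396.

L. F. James. 2010. Lamperti-type laws. *Annals of Applied Probability* 20, 1303–1340.

C. Labbé. 2013. Quasi-stationary distributions associated with explosive CSBP. *Electronic Communications in Probability* 18.

A. G. Pakes, T. Sapatinas, and E. B. Fosam. 1996. Characterizations, length-biasing, and infinite divisibility. *Statistical Papers* 37, 53–69.

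Y. Qu, A. Dassios, and H. Zhao. 2021. Random variate generation for exponential and gamma tilted stable distributions. *ACM Transactions on Modeling and Computer Simulation* 31, 4, Article 19.

R. L. Schilling, R. Song, and Z. Vondraček. 2012. *Bernstein Functions: Theory and Applications* (2nd ed.). De Gruyter, Berlin.

A. D. Scott and A. D. Sokal. 2014. Complete monotonicity for inverse powers of some combinatorially defined polynomials. *Acta Mathematica* 213, 323–392.

F. W. Steutel. 1973. Some recent results in infinite divisibility. *Stochastic Processes and their Applications* 1, 125–143.
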